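\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\rk}{rk}

\title{Wedges, Clustering, and Localization in Seeded PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An accurate 1-norm approximation of a seeded PageRank vector must have almost as many non-zeros as the degree $d_s$ of the seed. We characterize the graphs on which not many more are needed. On every graph, directed or not, the least $A\ge1$ such that $d_s(2/\eps)^A$ entries suffice for all seeds and all errors $\eps$ is determined by walks of length two, up to factors that depend only on the damping parameter. On undirected graphs, $O(d_s)$ entries suffice at each fixed error for most seeds, weighted by degree, exactly when the graph is close to a bounded-degree network of blocks, each no larger than the degrees of its nodes. We then quantify the effect of clustering that Gleich, Kloster, and Nassar proposed on experimental grounds. For every undirected graph we bound the geometric mean of the number of entries, and in this bound a node of degree $d$ and local clustering coefficient $c$ counts, after the first step, as a node of degree $d^{1-c}$. The power $1-c$ is best possible. For $d$-regular graphs with clustering at least $c<1$ at every node, we find the worst-case exponent of $1/\eps$ up to an additive constant independent of $d$.
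\end{abstract}

\section{Introduction}

Seeded PageRank describes a surfer who starts at a chosen node and moves at random through a graph~\cite{page}. Before each move the surfer stops with probability $1-\alpha$. The PageRank of a node is the probability of stopping there. The data are
\begin{enumerate}
\item a finite simple graph, directed or undirected, with out-degrees $d_u\ge1$ and transition matrix $P$, where $P_{v,u}=1/d_u$ for each edge $(u,v)$;
\item a damping parameter $\alpha\in(0,1)$; and
\item a seed $s$.
\end{enumerate}
The vector $x_s$ of stopping probabilities solves
\[
(I-\alpha P)x_s=(1-\alpha)e_s .
\]

Although $x_s$ is positive at every node that $s$ can reach, a small set of nodes often carries nearly all of its mass. For $\eps\in(0,1)$, let $N_s(\eps)$ be the least number of non-zeros in a vector $y$ with $\|x_s-y\|_1\le\eps$. Equivalently, it is the size of the smallest set outside of which $x_s$ has mass at most $\eps$. Each out-neighbor of the seed has PageRank at least $\alpha(1-\alpha)/d_s$, so $N_s(\eps)\ge d_s/2$ once $\eps\le\alpha(1-\alpha)/2$. The strongest possible localization is therefore $N_s(\eps)=O(d_s)$. We ask which property of a graph controls the ratio $N_s(\eps)/d_s$.

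The answer involves only \emph{wedges}, that is, walks $u\to v\to w$ of length two. Give such a wedge the \emph{branching number}
\begin{equation}\label{eq:b}
b(u,w)=\Big(\sum_{v'\,:\,u\to v'\to w}\frac1{d_{v'}}\Big)^{-1}.
\end{equation}
It equals $d_v$ if $v$ is the only route from $u$ to $w$, and it is bounded for a typical wedge inside a dense community. Here is a simplified form of our first characterization. Let $\chi\ge1$ be the least number such that a random wedge from any node has $\E\,b^{1/\chi}\le2$. Then every seed satisfies
\begin{equation}\label{eq:intro}
N_s(\eps)\le d_s\,(2/\eps)^{10\chi/(1-\alpha)} .
\end{equation}
On each individual graph, this exponent is optimal among exponents at least $1$, up to a factor that depends only on $\alpha$. The degree appears in~\eqref{eq:intro} only once. If one merely iterates a bound on two-step neighborhoods, one pays a factor of the degree for every two steps of the surfer.

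\subsection{Differences from the paper of Gleich, Kloster, and Nassar}

Gleich, Kloster, and Nassar~\cite{gkn}, extending~\cite{nkg}, gave a sufficient condition for localization in terms of degrees. If the $k$th largest degree is at most $\max\{dk^{-p},\delta\}$ with $p<1$, they show that $N_s(\eps)=O(d^{1/p}\eps^{-\delta/(1-\alpha)})$. They also found that an Amazon co-purchasing graph is far more localized than a random graph with nearly the same degrees. They attributed the difference to clustering and left a precise explanation open.

We study the part of localization that degrees cannot see. Our conditions are necessary as well as sufficient, and they remain informative when all degrees are large. They do not replace the bound of~\cite{gkn}, which can be better for the worst seed of a sparse graph with large hubs. They concern the ratio $N_s(\eps)/d_s$ and do not characterize the weaker property $N_s(\eps)=o(n)$ on $n$-node graphs.

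\subsection{Summary of results}

First, on every graph and for every seed, we bound $N_s(\eps)$ by the product of the branching numbers that the surfer meets (Theorem~\ref{thm:product}). This gives~\eqref{eq:intro}, and we prove the converse (Theorem~\ref{thm:all}).

Second, we prove an inverse theorem for undirected graphs with arbitrary degrees (Theorem~\ref{thm:structure}). For fixed $\alpha$, and up to changes in the error parameter, three quantities are polynomially equivalent: the ratio $N_s(\eps)/d_s$ for most seeds weighted by degree, the branching number of most wedges, and the maximum degree of the graph once small blocks are contracted and a few edges are discarded. Thus block structure is the only mechanism that produces the strongest localization for most seeds.

Third, we determine what the clustering coefficient guarantees. Theorem~\ref{thm:mean} is the $d^{1-c}$ law for the geometric mean of $N_s(\eps)$ on any undirected graph. Theorem~\ref{thm:regular} treats the worst seed of a $d$-regular graph with clustering at least $c$ at every node. For example, at $\alpha=0.85$ the worst-case exponent of $1/\eps$ is asymptotic to about $6.15\log d$ for $c=0$, and to about $3.47\log d$ for $c=1/2$. All logarithms are natural.

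\section{Related work}

Besides~\cite{gkn,nkg}, the closest bound we know is due to Weare and Webber~\cite[Lemma 3.2]{ww}. For maximum out-degree $d$ it gives the exponent $\log d/\log(1/\alpha)$. Theorem~\ref{thm:regular} agrees with this at $c=0$ and lowers the leading term for each $c>0$. In weaker norms, approximations of size independent of the graph always exist. See Andersen, Chung, and Lang~\cite{acl} for the degree-normalized maximum norm, and Yang et al.~\cite{yang} for $p$-norms with $p>1$. Vial and Subramanian~\cite{vs} study a different role of clustering, in sharing work among many PageRank queries.

Many triangles are known to force community structure. Gleich and Seshadhri~\cite{gs} obtain neighborhoods of small conductance. Gupta, Roughgarden, and Seshadhri~\cite{grs} obtain dense clusters that hold a constant fraction of the triangles. Basu, Bera, and Seshadhri~\cite{bbs} obtain dense clusters that hold a constant fraction of the squared Frobenius norm of the normalized adjacency matrix. Theorem~\ref{thm:structure} has a different hypothesis, accounts for almost all edges, and is an equivalence.

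The principle that two steps control many steps comes from additive combinatorics, where it is the Pl\"unnecke--Ruzsa inequality~\cite{tv}. For a stationary random walk it has a classical averaged form. The entropies $H_t=H(X_t\mid X_0)$ have decreasing increments, so $H_t\le H_1+(t-1)(H_2-H_1)$; see Kaimanovich and Vershik~\cite{kv} and Benjamini and Curien~\cite{bc}. That inequality could replace Theorem~\ref{thm:product} in the proof of Theorem~\ref{thm:mean}. Our two characterizations need tail bounds, and for these we prove an entrywise inequality (Lemma~\ref{lem:split}) by an injection in the style of Ruzsa. The partition in Theorem~\ref{thm:structure} is built with min-wise hashing~\cite{broder}. On undirected graphs, $1/b(u,w)$ is the resource allocation index used in link prediction~\cite{zlz}.

\section{Our measures of local structure}

Write $\Gamma(u)$ for the set of out-neighbors of $u$. Let $X_0,X_1,\dots$ be the random walk, with $t$-step probabilities $p_t(u,v)$. A subscript on $\Prob$ or $\E$ gives the starting node or distribution. Let $\tau$ be independent of the walk, with
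\[
\Prob(\tau=t)=q_t:=(1-\alpha)\alpha^t,\qquad t\ge0 .
\]
Then $x_s(v)=\sum_tq_tp_t(s,v)=\Prob_s(X_\tau=v)$. Put $b_i=b(X_{i-1},X_{i+1})$. From~\eqref{eq:b},
\begin{equation}\label{eq:bfacts}
p_2(u,w)=\frac1{d_u\,b(u,w)}\qquad\text{and}\qquad b_i\le d_{X_i}.
\end{equation}

\begin{definition}[Branching and localization exponents]
The \emph{branching exponent} $\chi(G)$ is the least $\chi\ge1$ such that $\E_u\,b_1^{1/\chi}\le2$ for all nodes $u$. The \emph{localization exponent} $A_\alpha(G)$ is the least $A\ge1$ such that $N_s(\eps)\le d_s(2/\eps)^A$ for all seeds $s$ and all $\eps\in(0,1)$.
\end{definition}

The remaining definitions are for an undirected graph with $m$ edges. Let $\pi(v)=d_v/2m$. Under $\Prob_\pi$, each step of the walk traverses a uniformly random oriented edge.

\begin{definition}[Block structure]
A \emph{$(K,\eta)$-block structure} is a partition of the nodes into blocks, together with a set of at most $\eta m$ discarded edges, such that
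\begin{enumerate}
\item each node $v$ lies in a block of at most $d_v$ nodes, where $d_v$ is its original degree; and
\item the remaining edges join each block to at most $K$ blocks, possibly including itself.
\end{enumerate}
\end{definition}

A graph of maximum degree $K$ has such a structure, with single nodes as blocks. So does the graph obtained from it by replacing each node by $r$ copies and each edge by a complete bipartite graph. In general the block sizes may vary widely within one graph.

\paragraph{Clustering.}
The local clustering coefficient $c_v$ is the fraction of pairs of neighbors of $v$ that are adjacent~\cite{ws}, with $c_v=0$ if $d_v=1$. We will compare the geometric mean $\bar N$ of $N_s(\eps)$ over seeds and errors with a sum over nodes:
\[
\log\bar N=\sum_s\pi(s)\int_0^1\log N_s(\eps)\,d\eps,
\qquad
\cH(G)=\sum_v\pi(v)\Big(\alpha\log d_v+\frac{\alpha^2}{1-\alpha}\log d_v^{\,1-c_v}\Big).
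\]
Here $\alpha$ is the probability that the surfer takes a first step, and $\alpha^2/(1-\alpha)$ is the expected number of later steps.

Finally, for $c\in[0,1)$ put $a=\sqrt c$ and
\begin{equation}\label{eq:Phi}
\Phi(z)=\alpha\big(a+(1-a)z\big)+\alpha^2a(1-a)\,z(z-1).
\end{equation}
Since $\Phi$ is convex and unbounded above on $z\ge0$, with $\Phi(0)<1$ and $\Phi(1)<1$, the equation $\Phi(z)=1$ has a unique positive root $z_*=z_*(\alpha,c)$, and $z_*>1$. We have $z_*=1/\alpha$ at $c=0$, and $\log z_*\sim(1-\alpha)/(1-c)$ as $\alpha\to1$.

\section{Negative results for the clustering coefficient}\label{sec:negative}

Triangles are not necessary for localization. The bipartite double cover of an undirected graph has no triangles, yet it has the same degrees and the same distribution of $b_1$ from each node.

Nor does any fixed clustering coefficient below $1$ ensure that $N_s(\eps)=O(d_s)$. Take $d\ge3$, $1\le k\le d-1$, and $g\ge1$. Finite regular graphs of any degree at least $3$ and arbitrarily large girth exist~\cite{es}, so choose one of degree $(k+1)(d-k)$ and girth greater than $2g+3$. Replace each node by a clique on $k+1$ nodes, and give $d-k$ of its edges to each member of the clique. The resulting graph $G(d,k,g)$ is $d$-regular, and each node has clustering coefficient $k(k-1)/(d(d-1))$.

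\begin{proposition}\label{prop:lower}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] For all $d$ and $k$ as above and all sufficiently large $g$, the graph $G=G(d,k,g)$ has $\log\bar N\ge\cH(G)-2/(1-\alpha)$.
\item[(ii)] Fix $c\in[0,1)$. There are constants $C,d_0$, depending only on $\alpha$ and $c$, with the following property. Let $d\ge d_0$, $k=\lceil\sqrt c\,d\rceil+1$, and $\eps\in(0,1)$, and let $g$ be sufficiently large. Then every node $s$ of $G(d,k,g)$ has $c_s\ge c$ and
\[
\log N_s(\eps)\ge\frac{\log d\,\log(1/\eps)}{\log z_*}-C\log(d/\eps).
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app}. Both $\log\bar N$ and $\cH$ are averages under $\pi$, so (i) extends to disjoint unions of these graphs, with mixed degrees and clustering coefficients.

\section{Localization in seeded PageRank}

We state all of the theorems and then prove them. The first underlies the next three.

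\begin{theorem}[Product bound]\label{thm:product}
Let $s$ be a node of a directed or undirected graph. Define
\[
M=\frac1{q_0}\ \text{ if }\tau=0,\qquad
M=\frac{d_s}{q_\tau}\prod_{i=1}^{\tau-1}b_i\ \text{ if }\tau\ge1 .
\]
Then
\begin{equation}\label{eq:moment}
\E_s\Big[\frac1{M\,x_s(X_\tau)}\Big]\le1 .
\end{equation}
Consequently, if $\Prob_s(M>Q)\le\eps/2$, then $N_s(\eps)\le2Q/\eps$.
\end{theorem}

\begin{theorem}[All seeds]\label{thm:all}
For every directed or undirected graph $G$ and every $\alpha\in(0,1)$,
\[
\frac{\chi(G)}{4\log\frac{3}{\alpha^2(1-\alpha)}}\ \le\ A_\alpha(G)\ \le\ \frac{10\,\chi(G)}{1-\alpha}.
\]
\end{theorem}

A single low-degree node next to a large hub can make both exponents large. The next theorem allows a small set of exceptional seeds, and it also describes the graph.

\begin{theorem}[Most seeds]\label{thm:structure}
Fix $\alpha\in(0,1)$. Let $\mathcal G$ be a family of undirected graphs, each with an associated number $\Lambda=\Lambda(G)\ge2$. The following statements are equivalent, where each begins ``for every $\eta\in(0,1)$ there is a constant $C$ such that, for every $G\in\mathcal G$'':
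\begin{enumerate}
\item[(a)] $\pi\{s:N_s(\eta)>\Lambda^Cd_s\}\le\eta$;
\item[(b)] $\Prob_\pi(b_1>\Lambda^C)\le\eta$;
\item[(c)] $G$ has a $(\Lambda^C,\eta)$-block structure.
\end{enumerate}
More precisely, let $K\ge1$ be an integer and $\eta\in(0,1)$. If $\Prob_\pi(b_1>K)\le\eta$, then $G$ has a $(10K^5/\eta^3,24\eta)$-block structure. If $G$ has a $(K,\eta)$-block structure, then $\Prob_\pi(b_1>K^4/\eta^3)\le5\eta$.
\end{theorem}

The choice $\Lambda=2$ characterizes localization on $O(d_s)$ entries, and $\Lambda=2+\log n$ allows a polylogarithmic overhead. Since (b) and (c) do not mention $\alpha$, property (a) holds for every $\alpha$ if it holds for one.

\begin{theorem}[Clustering with arbitrary degrees]\label{thm:mean}
For every undirected graph $G$ and every $\alpha\in(0,1)$,
\[
\log\bar N\le\cH(G)+\frac2{1-\alpha}.
\]
\end{theorem}

By Proposition~\ref{prop:lower}(i), this bound is attained up to an additive $4/(1-\alpha)$, however large the degrees are.

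\begin{theorem}[Clustering and the worst seed]\label{thm:regular}
Fix $\alpha\in(0,1)$ and $c\in[0,1)$. For $d\ge3$ and $\eps\in(0,1)$, let $N^*$ be the largest value of $N_s(\eps)$ over all seeds of all undirected $d$-regular graphs with $c_v\ge c$ at every node. Then
\[
\log N^*=\frac{\log d\,\log(1/\eps)}{\log z_*(\alpha,c)}+O\big(\log(d/\eps)\big),
\]
where the implied constant depends only on $\alpha$ and $c$.
\end{theorem}

These bounds also control the cost of the standard Monte Carlo method. The empirical distribution of the endpoints of $R$ independent surfers has expected 1-norm error at most $\sqrt{N_s(\eps)/R}+2\eps$. The first term bounds the error on an optimal set, by Cauchy--Schwarz, and the second bounds the error outside it.

\subsection{Deriving the bound}

The key is a lower bound on each entry of $P^t$. Every wedge of the walk contributes to it, even though consecutive wedges overlap.

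\begin{lemma}\label{lem:split}
For all nodes $s,v$ and all $t\ge1$,
\[
p_t(s,v)^2\ \ge\ \frac1{d_s}\,\E_s\Big[\mathbf 1\{X_t=v\}\prod_{i=1}^{t-1}\frac1{b_i}\Big].
\]
\end{lemma}

\begin{proof}
A walk $\omega=(v_0,\dots,v_t)$ from $s$ to $v$ has probability $\prod_{i<t}1/d_{v_i}$. By~\eqref{eq:bfacts}, its contribution to the right side is
\begin{equation}\label{eq:term}
p_1(v_0,v_1)\,\Big(\prod_{i=1}^{t-1}p_2(v_{i-1},v_{i+1})\Big)\,p_1(v_{t-1},v_t).
\end{equation}
Let $I_0$ consist of $0$, $t$, and the even times between them. Let $I_1$ consist of $0$, $t$, and the odd times between them. Put $\mu_j(\omega)=\Prob_s(X_i=v_i\text{ for all }i\in I_j)$, which depends only on the restriction of $\omega$ to $I_j$.

Taken together, the pairs of consecutive elements of $I_0$ and of $I_1$ are $(0,1)$, $(t-1,t)$, and $(i-1,i+1)$ for $1\le i\le t-1$. So~\eqref{eq:term} equals $\mu_0(\omega)\mu_1(\omega)$ by the Markov property. For each $j$, the sum of $\mu_j$ over all possible restrictions from $s$ to $v$ is $p_t(s,v)$. A walk is determined by its two restrictions, and hence $\sum_\omega\mu_0(\omega)\mu_1(\omega)\le p_t(s,v)^2$.
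\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Dropping cross terms and applying Lemma~\ref{lem:split} for $t\ge1$ gives
\[
x_s(v)^2\ge\sum_{t\ge0}q_t^2\,p_t(s,v)^2\ge\E_s\big[\mathbf 1\{X_\tau=v\}/M\big].
\]
Divide by $x_s(v)$ and sum over the support of $x_s$ to obtain~\eqref{eq:moment}.

The set $S=\{v:x_s(v)\ge\eps/2Q\}$ has at most $2Q/\eps$ nodes. If $X_\tau\notin S$, then either $M>Q$ or $1/(Mx_s(X_\tau))>2/\eps$. Each event has probability at most $\eps/2$, the second by~\eqref{eq:moment} and Markov's inequality.
\end{proof}

\subsection{Using the branching numbers}

The converse directions rest on a simple observation.

\begin{lemma}\label{lem:converse}
For every node $u$, every set $S$, and every $K>0$,
\[
\Prob_u(b_1>K)\le\Prob_u(X_2\notin S)+\frac{|S|}{Kd_u}.
\]
In particular, $\Prob_u(b_1>K)\le\eps/q_2+N_u(\eps)/(Kd_u)$ for every $\eps\in(0,1)$.
\end{lemma}

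\begin{proof}
Each $w\in S$ with $b(u,w)>K$ has $p_2(u,w)<1/(Kd_u)$. For the second claim, take an optimal set for $x_u$ and use $x_u(w)\ge q_2\,p_2(u,w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For the upper bound, put $\gamma=(1-\alpha)/2$ and $\theta=\gamma/\chi$, so that $\theta\le\gamma\le1/2$. Jensen's inequality gives $\E_u\,b_1^{2\theta}\le2^{2\gamma}$ for all $u$. Wedges whose indices have the same parity use disjoint steps of the walk. So Cauchy--Schwarz and the Markov property give
\[
\E_s\prod_{i=1}^{t-1}b_i^\theta
\le\Big(\E_s\prod_{i\text{ odd}}b_i^{2\theta}\Big)^{1/2}\Big(\E_s\prod_{i\text{ even}}b_i^{2\theta}\Big)^{1/2}\le2^{\gamma t}.
\]
Since $\alpha^{1-\theta}\le\alpha^{1/2}\le e^{-\gamma}$, we get
\[
\E_s(M/d_s)^\theta\le\sum_{t\ge0}q_t^{1-\theta}2^{\gamma t}
\le\frac{(1-\alpha)^{1-\theta}}{1-(2/e)^\gamma}\le9 .
\]
The last step uses $(1-\alpha)^{-\theta}\le e^{1/(2e)}<1.21$ and, by concavity, $1-(2/e)^\gamma\ge0.14(1-\alpha)$. By Markov's inequality, Theorem~\ref{thm:product} applies with $Q=d_s(18/\eps)^{1/\theta}$. Because $18/\eps\le(2/\eps)^{9/2}$, this gives $A_\alpha\le1+9\chi/(1-\alpha)\le10\chi/(1-\alpha)$.

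For the lower bound, write $A=A_\alpha$. For $y>2$, Lemma~\ref{lem:converse} with $\eps=2/y$ and $K=y^{A+1}$ gives
\[
\Prob_u(b_1>y^{A+1})\le\frac3{q_2\,y}.
\]
This also holds for $0<y\le2$, where the right side exceeds $1$. So $Y=(q_2/3)\,b_1^{1/(A+1)}$ satisfies $\Prob_u(Y>y)\le1/y$ for all $y>0$, and therefore $\E_uY^\kappa\le1/(1-\kappa)$ for $0<\kappa<1$. Put $\ell=\log(3/q_2)$, which exceeds $3$ because $q_2\le4/27$, and take $\kappa=1/(2\ell)$. Then
\[
\E_u\,b_1^{\kappa/(A+1)}\le\tfrac65\,e^{1/2}<2 .
\]
Hence $\chi\le2\ell(A+1)\le4\ell A$.
\end{proof}

\subsection{The undirected case}

We prove Theorem~\ref{thm:structure} through four quantitative implications. Each changes $K$ polynomially, and constant factors can be absorbed into powers of $\Lambda\ge2$.

\paragraph{From localization to branching.}
Suppose $N_s(\eta)\le Kd_s$ outside a set of $\pi$-measure at most $\eta$. Averaging Lemma~\ref{lem:converse} gives $\Prob_\pi(b_1>K/\eta)\le(2+1/q_2)\eta$. So (a) implies (b).

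\paragraph{From branching to localization.}
Given $\eta$, choose $T\ge1$ with $\Prob(\tau>T)\le\eta/4$. Suppose $K\ge1$ satisfies $\Prob_\pi(b_1>K)\le\eta^2/4T$. By stationarity, $\Prob_\pi(\max_{i\le T}b_i>K)\le\eta^2/4$. So all seeds outside a set of $\pi$-measure at most $\eta$ have $\Prob_s(\max_{i\le T}b_i>K)\le\eta/4$. For these seeds, Theorem~\ref{thm:product} applies with $Q=d_sK^T/q_T$ and gives $N_s(\eta)\le2d_sK^T/(\eta q_T)$. So (b) implies (a).

\paragraph{From blocks to branching.}
Take a $(K,\eta)$-block structure. Consider the nodes $v$ that are joined to a given node $u$ by a remaining edge and have $d_v\le\eta d_u/K$. They lie in at most $K$ blocks, each of size at most $\eta d_u/K$, so there are at most $\eta d_u$ of them. Thus a stationary step has probability at most $\eta$ of using a remaining edge and dividing the degree by $K/\eta$ or more. By reversing the edge, the same holds for multiplying the degree by $K/\eta$ or more.

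It follows that, with probability at least $1-4\eta$, the first two steps use remaining edges and $d_{X_2}\le(K/\eta)^2d_{X_0}$. At most $K^2$ blocks are two steps away from the block of $u$. Let $S_u$ be the union of those that have size at most $(K/\eta)^2d_u$. Then $|S_u|\le K^4d_u/\eta^2$ and $\Prob_\pi(X_2\notin S_{X_0})\le4\eta$. Lemma~\ref{lem:converse} gives $\Prob_\pi(b_1>K^4/\eta^3)\le5\eta$. So (c) implies (b).

\paragraph{From branching to blocks.}
Suppose $\Prob_\pi(b_1>K)\le\eta$. We start with two consequences of this assumption.

First, adjacent nodes usually have comparable degrees. By~\eqref{eq:bfacts}, at most $Kd_u$ nodes $w$ have $b(u,w)\le K$. So if $d_{X_1}\ge2Kd_{X_0}$, the next step makes $b_1>K$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:degrees}
\Prob_\pi(d_{X_0}\ge2Kd_{X_1})=\Prob_\pi(d_{X_1}\ge2Kd_{X_0})\le2\eta .
\end{equation}

Second, three steps usually end in a small set. Put $Z_r=\{y:p_3(r,y)\ge\eta/(K^2d_r)\}$. Lemma~\ref{lem:split} with $t=3$ gives $\E_r[1/(d_rb_1b_2\,p_3(r,X_3))]\le1$. If $b_1,b_2\le K$ and $X_3\notin Z_r$, this random variable exceeds $1/\eta$. Hence
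\begin{equation}\label{eq:three}
|Z_r|\le K^2d_r/\eta,\qquad\Prob_\pi(X_3\notin Z_{X_0})\le3\eta .
\end{equation}

Now give the nodes independent exponential clocks $\xi_y$ of rate $1$. The \emph{leader} $r(v)$ of $v$ is the neighbor of $v$ with the smallest clock. It is uniform on $\Gamma(v)$, and its clock has mean $1/d_v$. We claim that, for distinct $y\in\Gamma(u)$ and $y'\in\Gamma(v)$,
\begin{equation}\label{eq:pair}
\Prob\big(r(u)=y,\ r(v)=y'\big)\le\frac2{d_ud_v}.
\end{equation}
On this event, one of $y,y'$ has the smallest clock in $\Gamma(u)\cup\Gamma(v)$. If it is $y$, then $y\notin\Gamma(v)$. The probability that such a $y$ is smallest is at most $1/d_u$, and given this, $r(v)$ is still uniform on $\Gamma(v)$. This case therefore contributes at most $1/(d_ud_v)$, and so does the other.

Let
\[
Y_r=\{r\}\cup\{y\in Z_r:\xi_y\le4K^2/(\eta d_r)\}.
\]
Call an oriented edge $(u,v)$ \emph{good} if the five conditions below hold. With each we bound the probability of failure, for random clocks and a uniformly random oriented edge.
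\begin{enumerate}
\item $d_{r(u)}<2Kd_u$. The pair $(u,r(u))$ is a uniform oriented edge, so this fails with probability at most $2\eta$ by~\eqref{eq:degrees}.
\item $d_u<2Kd_v$. This fails with probability at most $2\eta$ by~\eqref{eq:degrees}.
\item $r(v)\in Z_{r(u)}\cup\{r(u)\}$. The stationary walk traverses $(y,u,v,y')$ with probability $1/(2m\,d_ud_v)$. So by~\eqref{eq:pair} and~\eqref{eq:three}, this fails with probability at most $6\eta$.
\item $\xi_{r(v)}\le1/(\eta d_v)$. This fails with probability at most $\eta$ by Markov's inequality.
\item $|Y_{r(u)}|\le1+4K^4/\eta^3$. Condition on $u$ and on $r(u)=r$. A clock outside $\Gamma(u)$ is unaffected, and a clock in $\Gamma(u)\setminus\{r\}$ is $\xi_r$ plus an exponential of rate $1$. So each $y\ne r$ has $\xi_y\le h$ with conditional probability at most $h$, for every $h>0$. By~\eqref{eq:three}, the conditional mean of $|Y_r|-1$ is at most $4K^4/\eta^2$. The condition therefore fails with probability at most $\eta$.
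\end{enumerate}
Conditions 1, 2, and 4 give $\xi_{r(v)}\le4K^2/(\eta d_{r(u)})$. Together with condition 3, this shows that $r(v)\in Y_{r(u)}$ for every good $(u,v)$.

Fix clocks for which at most $12\eta\cdot2m$ oriented edges are not good. Discard each edge that has such an orientation. Put
\[
V_r=\{u:r(u)=r,\ d_r<2Kd_u\}\subseteq\Gamma(r),
\]
and split $V_r$ into at most $2K$ blocks of size at most $\lceil d_r/2K\rceil$. This size is at most $d_u$ for every $u\in V_r$. Each node outside all the $V_r$ becomes a block by itself. It fails condition 1 and so has no remaining edges.

If a block inside $V_r$ has a remaining edge, then $|Y_r|\le5K^4/\eta^3$, and all its remaining edges lead into sets $V_y$ with $y\in Y_r$. So it is joined to at most $10K^5/\eta^3$ blocks. Thus (b) implies (c), and Theorem~\ref{thm:structure} is proved.\qed

\subsection{Using the clustering coefficient}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
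Sort the nodes by decreasing $x_s$, and let $\rk(v)$ be the position of $v$. The function $N_s(\eps)$ equals $\rk(v)$ on an interval of length $x_s(v)$. Therefore
\begin{equation}\label{eq:rank}
\int_0^1\log N_s(\eps)\,d\eps=\E_s\log\rk(X_\tau).
\end{equation}
We have $\rk(v)\le1/x_s(v)$, and Jensen's inequality applied to~\eqref{eq:moment} gives $\E_s\log(1/x_s(X_\tau))\le\E_s\log M$. Averaging over $\pi$ and using stationarity,
\begin{equation}\label{eq:avg}
\log\bar N\le\E\log\frac1{q_\tau}+\alpha\sum_v\pi(v)\log d_v+\frac{\alpha^2}{1-\alpha}\,\E_\pi\log b_1 .
\end{equation}
The first term is the entropy of a geometric distribution, which is at most $\log2/(1-\alpha)$.

Call the first wedge \emph{closed} if $X_2\in\Gamma(X_0)$. By~\eqref{eq:bfacts}, the closed wedges from $u$ contribute
\[
\frac1{d_u}\sum_{w\in\Gamma(u):\ p_2(u,w)>0}\frac{\log b(u,w)}{b(u,w)}\le\frac1e
\]
to $\E_u\log b_1$. For the other wedges we use $b_1\le d_{X_1}$. Under $\Prob_\pi$, given $X_1=v$, the nodes $X_0$ and $X_2$ are independent uniform neighbors of $v$. So the wedge fails to be closed with probability at most $1-c_v+1/d_v$. Since $(\log d_v)/d_v\le1/e$,
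\[
\E_\pi\log b_1\le\sum_v\pi(v)(1-c_v)\log d_v+\frac2e .
\]
Substitute this into~\eqref{eq:avg} and use $\log2+2/e<2$.
\end{proof}

At small $\eps$, the number of entries is decided by rare surfers who avoid closed wedges, so an average is not enough. To find the sharp exponent we build a supermartingale from the PageRank vector itself.

\begin{lemma}\label{lem:recurrence}
Let $G$ be a connected undirected $d$-regular graph with $c_v\ge a^2$ for all $v$, where $0\le a<1$. For $\theta>0$, put $f(v)=x_s(v)^{-\theta}$ and $z=(d/\alpha)^\theta$. Then $f(w)\le zf(u)$ for adjacent $u,w$, and entrywise
\[
P^2f\le\lambda_1Pf+\lambda_2f,
\]
where $\lambda_1=a+(1-a)z$ and $\lambda_2=z(z-1)\big(a(1-a)+1/d+\theta/\alpha\big)$.
\end{lemma}

\begin{proof}
Here $P$ is symmetric and averages over neighbors. Write $x=x_s$. The PageRank equation gives $x\ge\alpha Px$. For adjacent $u,w$ this implies $x(w)\ge\alpha x(u)/d$, which is the first claim. Since $1-y^{-\theta}\le\theta y$ for $y\ge1$, it also implies
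\begin{equation}\label{eq:flat}
\frac1d\sum_{w\in\Gamma(u)}\big(f(u)-f(w)\big)_+\le\theta f(u)\,\frac{(Px)(u)}{x(u)}\le\frac\theta\alpha\,f(u).
\end{equation}

Fix $v$ and rescale $f$ so that $f(v)=1$. Write $\langle\cdot\rangle$ for the average over $\Gamma(v)$, and put $\sigma(u)=|\Gamma(u)\cap\Gamma(v)|/d$. Then $\langle\sigma\rangle=c_v(1-1/d)\ge a^2-1/d$. In the sum
\[
(P^2f)(v)=\frac1{d^2}\sum_{u\in\Gamma(v)}\ \sum_{w\in\Gamma(u)}f(w),
\]
the terms with $w\in\Gamma(v)$ total $\langle\sigma f\rangle$. The others total at most $z\langle(1-\sigma)f\rangle$. Since $\langle f\rangle=(Pf)(v)$, rearranging gives
\begin{equation}\label{eq:twostep}
(P^2f)(v)\le\lambda_1(Pf)(v)+(z-1)\langle(a-\sigma)f\rangle .
\end{equation}

For $U\subseteq\Gamma(v)$, let $\partial U$ be the number of edges between $U$ and $\Gamma(v)\setminus U$, divided by $d^2$. We claim that
\begin{equation}\label{eq:level}
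\langle(a-\sigma)\mathbf 1_U\rangle\le a(1-a)+1/d+\partial U .
\end{equation}
Put $\beta=1-|U|/d$. If $\beta\ge a$, the left side is at most $a(1-\beta)\le a(1-a)$. If $\beta<a$, use $\langle\sigma(1-\mathbf 1_U)\rangle\le\beta^2+\partial U$. The left side is then at most $a(1-\beta)-a^2+1/d+\beta^2+\partial U$, and~\eqref{eq:level} follows from $\beta^2\le a\beta$.

On $\Gamma(v)$ we have $f=\int_0^z\mathbf 1_{U_y}\,dy$, where $U_y=\{u\in\Gamma(v):f(u)>y\}$. By~\eqref{eq:flat},
\[
\int_0^z\partial U_y\,dy=\frac1{d^2}\sum_{u\in\Gamma(v)}\ \sum_{w\in\Gamma(u)\cap\Gamma(v)}\big(f(u)-f(w)\big)_+\le\frac{z\theta}\alpha .
\]
Integrating~\eqref{eq:level} gives $(z-1)\langle(a-\sigma)f\rangle\le\lambda_2$. Substitute this into~\eqref{eq:twostep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
The mass of $x_s$ outside the ball of radius $T$ about $s$ is at most $\alpha^{T+1}$. So for bounded $d$ we have $0\le\log N^*=O(\log(d/\eps))$, and the statement holds. For large $d$, the lower bound is Proposition~\ref{prop:lower}(ii). It remains to prove the upper bound for large $d$, and we may restrict the graph to the component of $s$.

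Let $a=\sqrt c$. For $1<z\le z_*$, apply Lemma~\ref{lem:recurrence} with $\theta=\log z/\log(d/\alpha)$. Since $\Phi'\ge\alpha(1-a)$ on $[1,\infty)$, we have
\[
\alpha\lambda_1+\alpha^2\lambda_2=\Phi(z)+O(1/\log d)\le1-\alpha(1-a)(z_*-z)+O(1/\log d),
\]
uniformly in $z$. Take $z=z_*-C_1/\log d$ with $C_1$ a large constant. For all large $d$ we then have $z>1$, $\theta\le1$, and
\[
\alpha\lambda_1+\alpha^2\lambda_2\le1,\qquad\frac1\theta=\frac{\log d}{\log z_*}+O(1).
\]

Put $\Psi=Pf+\alpha\lambda_2f$. The lemma gives
\[
\alpha P\Psi\le(\alpha\lambda_1+\alpha^2\lambda_2)Pf+\alpha\lambda_2f\le\Psi .
\]
So $\Psi(X_t)\mathbf 1\{\tau\ge t\}$ is a non-negative supermartingale, and the maximal inequality gives $\Prob_s(\Psi(X_\tau)\ge y)\le\Psi(s)/y$ for all $y>0$. The first claim of the lemma gives $f/z\le Pf\le zf$. Hence $\Psi\ge f/z_*$. Since $x_s(s)\ge1-\alpha$, we also have $\Psi(s)\le(z_*+1/\alpha)/(1-\alpha)$. Therefore
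\[
\Prob_s\big(x_s(X_\tau)<h\big)\le C_2h^\theta\qquad\text{for all }h>0,
\]
with $C_2$ depending only on $\alpha$ and $c$. At most $1/h$ entries of $x_s$ are at least $h$. So $N_s(\eps)\le(C_2/\eps)^{1/\theta}$, and taking logarithms completes the proof.
\end{proof}

\section{Discussion and future work}

For fixed $\alpha$, the number of entries needed beyond the degree of the seed is governed by walks of length two. This holds on all graphs in the sense of Theorem~\ref{thm:all}, and for most seeds of undirected graphs in the sense of Theorem~\ref{thm:structure}. The results support the explanation proposed in~\cite{gkn} and also limit it. Clustering guarantees a constant-factor reduction in the exponent. However, what the surfer responds to is the presence of many routes between the ends of a wedge, and triangles are only one source of such routes.

Three questions remain. Theorem~\ref{thm:regular} assumes regularity, and we do not know the sharp worst-seed exponent when degrees and clustering coefficients both vary. We have not optimized the powers of $K$ in Theorem~\ref{thm:structure}. Finally, we have run no experiments. Branching numbers can be sampled by intersecting adjacency lists, so one could measure how much of the gap between real networks and their random counterparts they account for.

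\begin{thebibliography}{99}

\bibitem{acl} R.~Andersen, F.~Chung, and K.~Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.

\bibitem{bbs} S.~Basu, S.~K. Bera, and C.~Seshadhri. Spectral triadic decompositions of real-world networks. arXiv:2211.06352.

\bibitem{bc} I.~Benjamini and N.~Curien. Ergodic theory on stationary random graphs. \emph{Electronic Journal of Probability}, 17, 2012.

\bibitem{broder} A.~Z. Broder, M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher. Min-wise independent permutations. \emph{Journal of Computer and System Sciences}, 60, 2000.

\bibitem{es} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12, 1963.

\bibitem{gkn} D.~F. Gleich, K.~Kloster, and H.~Nassar. Localization in seeded PageRank. arXiv:1509.00016.

\bibitem{gs} D.~F. Gleich and C.~Seshadhri. Vertex neighborhoods, low conductance cuts, and good seeds for local community methods. In \emph{KDD}, 2012.

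\bibitem{grs} R.~Gupta, T.~Roughgarden, and C.~Seshadhri. Decompositions of triangle-dense graphs. \emph{SIAM Journal on Computing}, 45, 2016.

\bibitem{kv} V.~A. Kaimanovich and A.~M. Vershik. Random walks on discrete groups: boundary and entropy. \emph{Annals of Probability}, 11, 1983.

\bibitem{nkg} H.~Nassar, K.~Kloster, and D.~F. Gleich. Strong localization in personalized PageRank vectors. In \emph{Algorithms and Models for the Web Graph}, 2015.

\bibitem{page} L.~Page, S.~Brin, R.~Motwani, and T.~Winograd. The PageRank citation ranking: bringing order to the web. Technical Report 1999-66, Stanford University, 1999.

\bibitem{tv} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\bibitem{vs} D.~Vial and V.~Subramanian. On the role of clustering in Personalized PageRank estimation. arXiv:1706.01091.

\bibitem{ws} D.~J. Watts and S.~H. Strogatz. Collective dynamics of `small-world' networks. \emph{Nature}, 393, 1998.

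\bibitem{ww} J.~Weare and R.~J. Webber. Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver. arXiv:2309.17270.

\bibitem{yang} Y.~Yang, M.~Liao, Y.~Pan, G.~Wang, and R.-H. Li. Observation norms govern the local computability of graph diffusion. arXiv:2612.08543.

\bibitem{zlz} T.~Zhou, L.~L\"u, and Y.-C. Zhang. Predicting missing links via local information. \emph{European Physical Journal B}, 71, 2009.

\end{thebibliography}

\appendix
\section{Appendix: proofs of the negative results}\label{app}

\subsection{The structure around a seed}

Fix a seed $s$ of $G(d,k,g)$, and call the edges between cliques \emph{links}. By the girth condition, the cliques that meet the ball of radius $g+1$ about $s$ are arranged in a tree. So each node $v\ne s$ within distance $g$ has exactly one neighbor closer to $s$. The node has one of two types.
\begin{itemize}
\item \emph{Type 1:} the edge toward $s$ is a link. Then $v$ has $d-k-1$ farther neighbors of type 1 and $k$ farther neighbors of type 2.
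\item \emph{Type 2:} the edge toward $s$ is a clique edge. Then $v$ has $k-1$ neighbors at its own distance, all of type 2, and $d-k$ farther neighbors of type 1.
\end{itemize}
The seed has $d-k$ neighbors of type 1 and $k$ of type 2. A walk from $s$ to $v$ that stays within distance $g$ must visit, in order, all nodes of the shortest path from $s$ to $v$. We also use that $p_j(u,w)\le1/d$ for all $u,w$ and all $j\ge1$.

\subsection{Proof of Proposition~\ref{prop:lower}(i)}

Let $c=k(k-1)/(d(d-1))$, let $L_t$ be the distance from $s$ to $X_t$, and take $1\le t\le g$. Each step decreases the distance with probability at most $1/d$. The walk can be at a type 2 node only if its last step used a clique edge or decreased the distance. So a step preserves the distance with probability at most $\frac{k+1}d\cdot\frac{k-1}d\le c+1/d$. Hence
\[
\E_sL_t\ge1+(t-1)(1-c-3/d).
\]

If $v$ is at distance $L$, a union bound over the times of the visits to the shortest path gives $p_t(s,v)\le\binom tLd^{-L}$. With $\rk$ as in~\eqref{eq:rank}, it follows that for every $\delta>0$,
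\[
\Prob_s\big(\rk(X_t)\le\delta\,d^{L_t}2^{-t}\big)\le\sum_{L=0}^t\delta\,d^L2^{-t}\binom tLd^{-L}=\delta .
\]
Thus $\E_s\log\rk(X_t)\ge\E_sL_t\cdot\log d-t\log2-1$. Since $\log2+3(\log d)/d\le\log2+3/e<1.8$, we obtain
\[
\E_s\log\rk(X_t)\ge\big(1+(t-1)(1-c)\big)\log d-1.8\,t-1 .
\]
Multiply by $q_t$ and sum over $1\le t\le g$, using $\log\rk\ge0$ for all other $t$. As $g\to\infty$, the resulting lower bound on~\eqref{eq:rank} converges to a number at least $\cH(G)-1.8/(1-\alpha)$. The bound is the same for all seeds, and $\cH(G)$ does not depend on $g$. This proves (i).\qed

\subsection{Proof of Proposition~\ref{prop:lower}(ii)}

Let $a=\sqrt c$. The choice of $k$ gives $k(k-1)\ge cd(d-1)$ and $k/d=a+O(1/d)$, and $k\le d-2$ for large $d$.

Consider a surfer at a node of type $i$. Let $R_{ij}$ be the probability that it advances to the next distance, arriving at a node of type $j$, before it stops or moves closer to $s$. Summing over the steps that preserve the distance gives
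\[
R=\begin{pmatrix}\dfrac{\alpha(d-k-1)}d&\dfrac{\alpha k}d\\[2ex]\dfrac{\alpha(d-k)}{d-\alpha(k-1)}&0\end{pmatrix}.
\]
Its largest eigenvalue is $\rho=\tfrac12\big(R_{11}+\sqrt{R_{11}^2+4R_{12}R_{21}}\,\big)\le1$. Since $R_{11}\to\alpha(1-a)>0$, this is within $O(1/d)$ of the positive root of
\[
\rho^2=\alpha(1-a)\rho+\frac{\alpha^2a(1-a)}{1-\alpha a}.
\]
Substituting $\rho=1/z$ turns this equation into $\Phi(z)=1$. Hence $\rho=1/z_*+O(1/d)$. The corresponding right eigenvector is $(\rho,R_{21})^T$, and its entries lie in $(0,1]$. So the first row of $R^L$ has sum at least $\rho^{L+1}$.

Let $L$ be the largest integer with $(1-\alpha)\rho^{L+1}\ge2\eps$. If $L<1$, then $\log(1/\eps)=O(1)$ and the claim holds for large $C$. Otherwise take $g\ge L$. Consider the surfers that never move closer to $s$ and that stop on first reaching distance $L$. The seed has at least as many farther neighbors of each type as a type 1 node does. So these surfers have total probability at least $(1-\alpha)\rho^{L+1}\ge2\eps$.

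To end at a given node, such a surfer must reach $L$ prescribed nodes in order. From each of them, or from the seed, it reaches the next before stopping with probability at most $\sum_{j\ge1}\alpha^j/d\le1/((1-\alpha)d)$. So each node receives mass at most $((1-\alpha)d)^{-L}$ from these surfers. A set that misses at most $\eps$ of the mass of $x_s$ must capture at least $\eps$ of theirs. Therefore
\[
N_s(\eps)\ge\eps\,\big((1-\alpha)d\big)^L .
\]
Finally, $L=\big(1/\log z_*+O(1/d)\big)\log(1/\eps)+O(1)$, and taking logarithms proves (ii).\qed

\end{document}
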